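\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\ESS}{\mathrm{ESS}}
\newcommand{\Pw}{\widehat P^{\,w}_{S,X}}
\newcommand{\Fw}{\widehat F_w}
\newcommand{\qh}{\widehat q}
\newcommand{\wmax}{\tilde w_{\max}}

\title{A Short Proof of the KMM-CP Coverage Bound via Extreme Cutoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prediction set can be trusted only if its actual coverage is close to its nominal level, and covariate shift can pull the two apart. For split conformal prediction with Kernel Mean Matching (KMM) weights, Laghuvarapu, Deb and Sun bounded this gap in terms of a moment discrepancy and the effective sample size. Their proof combines symmetrization, Doob's maximal inequality and McDiarmid's inequality. We prove the same theorem, under the same hypotheses, by applying Hoeffding's inequality at two points: the largest attainable cutoff that undercovers and the smallest that overcovers. The proof needs no uniform convergence, no population quantiles and no continuity of the target score distribution. It also lowers the constant $5$ in the bound to $1.59$.
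\end{abstract}

\section{Introduction}

Predictive models in science and medicine are often calibrated on one population and used on another. Conformal Prediction (CP) \cite{vovk2005} turns a model into prediction sets with a prescribed coverage level, provided that calibration and test data are exchangeable. If only the covariate law changes, weighting the calibration scores by the likelihood ratio restores the guarantee \cite{tibshirani2019}. That ratio is seldom known.

The KMM-CP method of Laghuvarapu, Deb and Sun \cite{lds2026} takes its weights from Kernel Mean Matching \cite{huang2007} instead. Their main theorem \cite[Theorem~3]{lds2026} bounds the coverage error on both sides, conditionally on all covariates. The bound has a bias term, given by the Maximum Mean Discrepancy (MMD), and a fluctuation term, given by the effective sample size (ESS). Their proof, the only earlier one we know, controls the weighted empirical distribution function at every threshold at once. Uniform bounds also underlie the related guarantees in \cite{px2026,wang2026}.

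It is classical that an empirical quantile can be controlled with less: by monotonicity, one concentration inequality per tail is enough. This idea appears in work on sample quantiles \cite[Section~2.3.2]{serfling1980}, on non-identically distributed samples \cite{xia2019} and on risk control \cite{bates2021}. Closest to our setting is Pournaderi \cite{pournaderi2026}, who applies it to likelihood-ratio weights and credits it to the conformal analyses of Vovk \cite{vovk2012} and Duchi \cite{duchi2025}. He places the threshold at a population quantile, and his overcoverage bound assumes a continuous target score distribution. The KMM-CP theorem has no such hypothesis.

We use the same monotonicity idea with a different choice of threshold. Given the covariates, the conformal cutoff has finitely many possible values. If some of them cover too little, take the largest. Whenever the procedure undercovers, the empirical distribution function at this one point reaches the nominal level, although its mean is well below that level. Hoeffding's inequality makes this unlikely. Overcoverage is the mirror image.

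\begin{tcolorbox}[title=Main Contributions]
\begin{enumerate}
\item We prove the full KMM-CP coverage theorem in three short steps (Appendix~\ref{app:main}). The only result invoked is Hoeffding's inequality for indicators, whose proof we include.
\item The same steps give a sharper bound, with $1.59$ in place of $5$.
\end{enumerate}
\end{tcolorbox}

\section{Preliminaries}

\subsection{Split Conformal Prediction under Covariate Shift}

The setting is that of \cite{lds2026}. The source law $P_S$ and the target law $P_T$ on $\RR^d\times[K]$ have the same conditional law of $Y$ given $X$. The target covariate law $P^T_X$ is arbitrary. We observe an i.i.d.\ calibration sample $(X_1,Y_1),\dots,(X_n,Y_n)$ from $P_S$ and, independently, i.i.d.\ points $Z_1,\dots,Z_m$ from $P^T_X$. By \emph{the covariates} we mean $X_1,\dots,X_n,Z_1,\dots,Z_m$.

Fix a level $\alpha\in(0,1)$ and a measurable score $s:\RR^d\times[K]\to\RR$. Write $S_i=s(X_i,Y_i)$ and
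\[
g_t(x)=\PP\bigl(s(x,Y)\le t\mid X=x\bigr),
\qquad
F_T(t)=\int g_t\,dP^T_X .
\]
Thus $F_T(t)$ is the target coverage of the prediction sets $\{y:s(x,y)\le t\}$. Given the covariates, the indicators $\mathbf 1\{S_i\le t\}$, $i=1,\dots,n$, are independent with means $g_t(X_i)$.

\subsection{Concentration of Weighted Indicators}

\begin{theorem}[Hoeffding {\cite[Theorem~2]{hoeffding1963}}]
\label{thm:hoeffding}
Let $\xi_1,\dots,\xi_n$ be independent $\{0,1\}$-valued random variables. Let $W=\sum_i a_i\xi_i$, where the constants $a_i$ are not all zero. For $u>0$, each of the events $\{W-\EE W\ge u\}$ and $\{W-\EE W\le -u\}$ has probability at most $\exp\bigl(-2u^2/\sum_i a_i^2\bigr)$.
\end{theorem}

The standard proof is recalled in Appendix~\ref{app:hoeffding}.

\section{Kernel Mean Matching}

\subsection{Weights and Prediction Sets}

Let $\HH$ be a reproducing kernel Hilbert space of functions on $\RR^d$. Its MMD \cite{gretton2012} is
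\[
\MMD(Q,R)=\sup_{\|h\|_{\HH}\le1}\Bigl|\int h\,dQ-\int h\,dR\Bigr| .
\]
KMM minimizes this discrepancy between $\frac1n\sum_i w_i\delta_{X_i}$ and $\frac1m\sum_j\delta_{Z_j}$, over bounded nonnegative weights whose average is close to one. Let $\tilde w_i=w_i/\sum_j w_j$. We use only that the $\tilde w_i$ are nonnegative measurable functions of the covariates and sum to one. Put
\[
\Pw=\sum_{i=1}^n\tilde w_i\delta_{X_i},
\qquad
\ESS=\Bigl(\sum_{i=1}^n\tilde w_i^2\Bigr)^{-1},
\qquad
\wmax=\max_i\tilde w_i .
\]
The weighted empirical distribution function and the conformal cutoff are
\[
\Fw(t)=\sum_{i=1}^n\tilde w_i\mathbf 1\{S_i\le t\},
\qquad
\qh=\min\{t:\Fw(t)\ge1-\alpha\}.
\]
The minimum is attained at one of the scores. The prediction set is $\widehat C(x)=\{y:s(x,y)\le\qh\}$, and its coverage on an independent test point is
\[
\PP_{(X,Y)\sim P_T}\bigl(Y\in\widehat C(X)\bigr)=F_T(\qh).
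\]

\subsection{Coverage Guarantees}

\begin{theorem}[\textbf{Coverage error under KMM weights}]
\label{thm:main}
Suppose that $S_1,\dots,S_n$ are almost surely distinct, and that for every $t\in\RR$ some $\tilde g_t\in\HH$ satisfies
\[
\|\tilde g_t\|_{\HH}\le B_{\HH},
\qquad
\|g_t-\tilde g_t\|_\infty\le\varepsilon_\infty .
\]
For $\delta\in(0,1)$, set
\[
b=B_{\HH}\,\MMD(\Pw,P^T_X)+2\varepsilon_\infty,
\qquad
r=b+\sqrt{\frac{\log(2/\delta)}{2\,\ESS}} .
\]
Conditionally on the covariates, with probability at least $1-\delta$ over $Y_1,\dots,Y_n$,
\begin{equation}
\label{eq:sharp}
-r\;\le\;F_T(\qh)-(1-\alpha)\;\le\;r+\wmax ,
\end{equation}
and consequently
\begin{equation}
\label{eq:main}
\bigl|F_T(\qh)-(1-\alpha)\bigr|
\le
B_{\HH}\,\MMD(\Pw,P^T_X)+2\varepsilon_\infty
+\Bigl(1.59+\sqrt{\tfrac12\log\tfrac1\delta}\Bigr)\frac1{\sqrt{\ESS}} .
\end{equation}
\end{theorem}

Theorem~3 of \cite{lds2026} is inequality \eqref{eq:main} with $5$ in place of $1.59$, under the same hypotheses. Their Corollary~1 follows as well.

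\begin{corollary}[Asymptotic coverage]
\label{cor:asymptotic}
In the setting of Theorem~\ref{thm:main}, let $n,m\to\infty$ with $B_{\HH}$ fixed, and let $\varepsilon_\infty$ vary with $(n,m)$. If $\MMD(\Pw,P^T_X)$, $\varepsilon_\infty$ and $1/\ESS$ tend to zero in probability, then $F_T(\qh)\to1-\alpha$ in probability.
\end{corollary}

\begin{remark}
\label{rem:general}
The lower bound in \eqref{eq:sharp} also holds when scores can tie. Moreover, Theorem~\ref{thm:main} remains true for real-valued labels. Appendix~\ref{app:general} gives the details; neither extension is needed for the theorem of \cite{lds2026}.
\end{remark}

Each term in \eqref{eq:sharp} has one source. The term $b$ bounds the bias of $\Fw$ at a single point, $r-b$ bounds its fluctuation there, and $\wmax$ bounds a single jump. For example, take $n=1000$ equal weights and $\delta=0.05$. The allowance beyond $b$ is then about $0.044$, compared with about $0.197$ in \cite{lds2026}.

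\section{Discussion}

\paragraph{Comparison with the Original Proof.}
The proof in \cite{lds2026} reduces the theorem to a bound on $\sup_t|\Fw(t)-\EE\Fw(t)|$, with the expectation taken given the covariates. It introduces an independent copy of the labels, symmetrizes with Rademacher signs, sorts the scores to obtain a martingale, and applies Doob's $L^2$ inequality. McDiarmid's inequality then turns the bound on the mean into a tail bound. Our proof never forms this supremum, so all of these steps disappear. They are replaced by the one-line inequalities \eqref{eq:under} and \eqref{eq:over}, together with Theorem~\ref{thm:hoeffding}, which is a linear special case of McDiarmid's inequality. We keep two elementary observations from \cite{lds2026} and prove them again: the MMD bound on the bias, and the bound $\wmax$ on the overshoot of $\Fw$ at $\qh$.

\paragraph{Connection to Fixed-Quantile Arguments.}
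The earlier pointwise results do not contain Theorem~\ref{thm:main}. Xia \cite[Theorem~2]{xia2019} treats equal weights and continuous distributions. Bates et al.\ \cite[Theorem~A.1]{bates2021} bound one tail for a continuous risk. Pournaderi \cite[Section~3]{pournaderi2026} treats i.i.d.\ weighted summands without conditioning on the covariates, and assumes a continuous $F_T$ for overcoverage. In our setting $\EE\Fw$ is always a step function, and $F_T$ has a jump whenever $P^T_X$ has an atom.

The population-quantile argument can be adapted to this setting, at the cost of some bookkeeping. One inverts a discontinuous distribution function and treats levels outside $(0,1)$ separately. One also passes to left limits, because the quantile that bounds the undercovering cutoffs does not itself undercover. An extreme \emph{attained} cutoff avoids this work. It is itself a bad cutoff, so the inequality needed there holds by definition. Steps~2 and~3 of our proof use nothing about $F_T$ except the pointwise bound \eqref{eq:point}, not even that $F_T$ is monotone.

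\section{Conclusion}

The KMM-CP coverage theorem follows from Hoeffding's inequality at two attainable values of the cutoff. The argument applies to any normalized nonnegative weights computed from the covariates, and it improves the constant.

Two limitations should be noted. Like Theorem~3 of \cite{lds2026}, our statement concerns a level $\alpha$ fixed in advance. The uniform estimate inside their proof would also allow $\alpha$ to be chosen after seeing the labels, which our argument does not address. Also, the bias term is unchanged, so the bound is informative only when functions of moderate norm in $\HH$ approximate the $g_t$ well.

\appendix

\section{Proofs of Theoretical Results}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Fix the covariates, and with them the weights, $b$ and $r$. The sample space is now the finite set of label vectors of positive conditional probability. For almost every value of the covariates, none of these vectors produces tied scores. Write $p=1-\alpha$.

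\begin{enumerate}
\item \textbf{One fixed threshold.}
We have $\EE\Fw(t)=\int g_t\,d\Pw$ and $F_T(t)=\int g_t\,dP^T_X$. Replacing $g_t$ by $\tilde g_t$ moves each integral by at most $\varepsilon_\infty$. By the definition of the MMD, the two new integrals differ by at most $B_{\HH}\,\MMD(\Pw,P^T_X)$. Hence $|\EE\Fw(t)-F_T(t)|\le b$. Theorem~\ref{thm:hoeffding} with $a_i=\tilde w_i$ and $u=r-b$ now gives, for every nonrandom $t$,
\begin{equation}
\label{eq:point}
\PP\bigl(\Fw(t)>F_T(t)+r\bigr)\le\delta/2,
\qquad
\PP\bigl(\Fw(t)<F_T(t)-r\bigr)\le\delta/2 .
\end{equation}

\item \textbf{The largest cutoff that undercovers.}
If the event $U=\{F_T(\qh)<p-r\}$ is nonempty, let $t$ be the largest value that $\qh$ takes on $U$. This number is nonrandom and satisfies $F_T(t)<p-r$. On $U$ we have $t\ge\qh$, so
\begin{equation}
\label{eq:under}
\Fw(t)\;\ge\;\Fw(\qh)\;\ge\;p\;>\;F_T(t)+r .
\end{equation}
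By \eqref{eq:point}, $\PP(U)\le\delta/2$.

\item \textbf{The smallest cutoff that overcovers.}
To the left of $\qh$ the function $\Fw$ is below $p$, and at $\qh$ it jumps by a single weight, since there are no ties. Thus $\Fw(\qh)\le p+\wmax$. If the event $O=\{F_T(\qh)>p+\wmax+r\}$ is nonempty, let $t$ be the smallest value that $\qh$ takes on $O$. On $O$ we have $t\le\qh$, so
\begin{equation}
\label{eq:over}
\Fw(t)\;\le\;\Fw(\qh)\;\le\;p+\wmax\;<\;F_T(t)-r .
\end{equation}
By \eqref{eq:point}, $\PP(O)\le\delta/2$.
\end{enumerate}

Inequality \eqref{eq:sharp} holds outside $U\cup O$. It implies \eqref{eq:main}, because $\wmax\le1/\sqrt{\ESS}$ and
\[
\sqrt{\tfrac12\log\tfrac2\delta}
\le\sqrt{\tfrac12\log2}+\sqrt{\tfrac12\log\tfrac1\delta}
\le0.59+\sqrt{\tfrac12\log\tfrac1\delta}. \qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:asymptotic}}

\begin{proof}
We argue as in \cite{lds2026}. Fix $\eta>0$ and $\delta\in(0,1)$, and let $R$ be the right side of \eqref{eq:main}. Averaging Theorem~\ref{thm:main} over the covariates gives
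\[
\PP\bigl(|F_T(\qh)-(1-\alpha)|>\eta\bigr)\le\delta+\PP(R>\eta).
\]
The last term tends to zero by hypothesis, and $\delta$ is arbitrary.
\end{proof}

\section{Proof of Hoeffding's Inequality for Indicators}
\label{app:hoeffding}

\begin{proof}[Proof of Theorem~\ref{thm:hoeffding}]
For an indicator $\xi$ with mean $\theta$, let
\[
\psi(\lambda)=\log\EE e^{\lambda(\xi-\theta)}=\log(1-\theta+\theta e^\lambda)-\lambda\theta .
\]
Then $\psi(0)=\psi'(0)=0$ and $\psi''=\rho(1-\rho)\le\frac14$, where $\rho=\theta e^\lambda/(1-\theta+\theta e^\lambda)$. So $\psi(\lambda)\le\lambda^2/8$ for all real $\lambda$. Put $\sigma^2=\sum_i a_i^2$. For $\lambda>0$ and either sign, independence and Markov's inequality give
\[
\PP\bigl(\pm(W-\EE W)\ge u\bigr)\le\exp\bigl(-\lambda u+\lambda^2\sigma^2/8\bigr).
\]
Take $\lambda=4u/\sigma^2$.
\end{proof}

\section{Ties and Real-Valued Labels}
\label{app:general}

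\begin{proof}[Proof of Remark~\ref{rem:general}]
Steps~1 and~2 of Appendix~\ref{app:main} do not use distinctness of the scores, which proves the first claim.

For real-valued labels, \eqref{eq:point} is unchanged and $\Fw(\qh)\le p+\wmax$ holds almost surely, but the extreme cutoffs need not exist. Let $A=\{t:F_T(t)<p-r\}$. For each $t\in A$, the chain \eqref{eq:under} holds on $\{\qh\le t\}$, so this event has probability at most $\delta/2$. If $A$ is nonempty, choose $t_1\le t_2\le\cdots$ in $A$ such that every element of $A$ is at most some $t_k$. Then $U$ lies in the increasing union of the events $\{\qh\le t_k\}$, and so $\PP(U)\le\delta/2$. Likewise, \eqref{eq:over} and a nonincreasing sequence in $\{t:F_T(t)>p+\wmax+r\}$ give $\PP(O)\le\delta/2$.
\end{proof}

\end{document}
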